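\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of the Query Lower Bound\\ for Gaussian Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park, Jang, and Chen proved that Gaussian variational inference with pointwise derivative access needs $\kappa^{1-o(1)}$ queries on targets of condition number $\kappa$, even at constant accuracy and from a bounded initial gap. We give a short, elementary proof. Our potentials are built from one scalar ramp function and have an explicit Hessian. A tangent-line inequality bounds the objective gap of every Gaussian from below, and averaging this bound over a hidden direction takes only a second moment. The argument has explicit constants and gives more than the original. In dimension $\Theta((\log\kappa)^2)$, the bound $\kappa\exp[-C(\log\kappa)^{3/4}]$ improves to $\kappa\exp[-4\sqrt{\log\kappa}]$.
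\end{abstract}

\section{Introduction}

Gaussian variational inference (GVI) seeks the Gaussian closest in reverse Kullback--Leibler divergence to a target density proportional to $e^{-V}$. When $I\preceq\nabla^2V\preceq\kappa I$, this is a convex problem in the mean and a square root of the covariance \cite{CB,Domke}. If Gaussian integrals are available exactly, momentum solves it in a number of steps proportional to $\sqrt\kappa$, up to a logarithm. Park, Jang, and Chen \cite[Theorem~3.1]{PJC} showed that this speedup is lost when $V$ can only be examined point by point: the number of queries must be almost linear in $\kappa$.

Their potential penalizes the squared distance to a ball from which a hidden cap has been cut. Its analysis uses projection identities, mollification in $\mathbb R^d$, Gaussian tail asymptotics, and the measure of a spherical cap. The central step \cite[Lemma~3.2]{PJC} shows that a fixed Gaussian is nearly optimal for very few hidden directions. It localizes the spectrum of the covariance, inverts a two-sided tail estimate, and then applies three concentration bounds, including the Hanson--Wright inequality.

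This note proves the theorem by a shorter route, with three gains:
\begin{itemize}
\item \textbf{An explicit potential.} The penalty is a smoothed maximum of zero, a radial function, and a function of one hidden coordinate. The chain rule gives its curvature (Lemma~\ref{lem:basic}), and the hidden direction is visible only inside a double cone. Projections and mollification in $\mathbb R^d$ are not needed.
\item \textbf{Convexity in place of the central concentration step.} One deterministic inequality bounds the gap of every Gaussian (Lemma~\ref{lem:gap}). We average it using only $\E[vv^\top]=I_d/d$.
\item \textbf{A stronger bound.} The exponent $3/4$ in the loss becomes $1/2$. In dimension of order $(\log\kappa)^3$, the same proof gives $\Omega(\kappa/(\log\kappa)^{3/2})$ queries (Theorem~\ref{thm:main}).
\end{itemize}

\subsection{Related work}

The closest work is \cite{PJC}, which contains the only earlier proof we know. We keep its geometric idea, a penalty of unit Gaussian mean that starts at height about $\sqrt{2\log\kappa}$ in a hidden direction and is masked outside a ball of radius about $\sqrt d$. We also keep its splitting of the objective into a divergence and a penalty, and its comparison with a run on a reference potential.

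The tools in our construction come from oracle lower bounds in convex optimization. Diakonikolas and Guzm\'an \cite{DG} neutralize distant queries by taking a maximum with a radial term. They also use random sign vectors with Hoeffding's inequality in place of uniform directions. The name \emph{wall} is from Bubeck et al.\ \cite{BJLLS}. Smoothing a maximum only where its arguments nearly tie is the classical regularized maximum \cite[Chapter~I, \S5]{Demailly}.

Our gap inequality uses the convexity observed in \cite{CB,Domke} and a Gaussian case of Talagrand's transport inequality \cite{Talagrand}. We derive both in the form needed. For sampling, Vence-Nogueira \cite{VN} uses a hidden cap with a nonconvex radial cutoff, and Chewi et al.\ \cite{Chewi} prove lower bounds for log-concave targets. Recent query upper bounds for GVI appear in \cite{LC}.

\subsection{Problem setup}

Write $\mathcal G_d$ for the nondegenerate Gaussian laws on $\mathbb R^d$ and $\mathbb S^{d-1}$ for the unit sphere. The potentials and the objective are
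\begin{gather*}
\mathcal V_d(\kappa):=\{V\in C^\infty(\mathbb R^d): I_d\preceq\nabla^2V\preceq\kappa I_d\},\\
F_V(q):=\E_{X\sim q}[V(X)+\log q(X)],\qquad F_V^\star:=\inf_{q\in\mathcal G_d}F_V(q).
\end{gather*}
Throughout, $\xi\sim\gamma:=\mathcal N(0,I_d)$, and $G$ is a standard normal scalar with density $g$. Since $\log c\le c-1$ for $c>0$,
\begin{equation}\label{eq:h}
h(c):=\frac{c^2-1}{2}-\log c\ \ge\ \frac{(c-1)^2}{2}.
\end{equation}
Each $q\in\mathcal G_d$ has the form $\mathcal N(m,S^2)$ with $S$ symmetric positive definite. If $c_1,\dots,c_d$ are the eigenvalues of $S$, then
\begin{equation}\label{eq:kl}
\KL(q\,\|\,\gamma)=\frac12\|m\|^2+\sum_{i=1}^d h(c_i)\ \ge\ \frac12\|S-I_d\|_F^2 .
\end{equation}

\paragraph{Access model and cost.}
A query at $x$ returns $V(x)$ and the derivatives of $V$ at $x$ up to an arbitrary order $r$. Algorithms may be randomized and adaptive, and only queries are counted. We use just one property of this oracle: potentials that agree in a neighborhood of $x$ give the same answer at $x$.

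\section{The query lower bound}\label{sec:lb}

\begin{theorem}\label{thm:main}
Let $\kappa\ge10^6$ and let $d\ge(240\log\kappa)^2$ be an integer. There are potentials $V_v\in\mathcal V_d(\kappa)$, indexed by $v\in\mathbb S^{d-1}$, whose gaps $\Delta_v(q):=F_{V_v}(q)-F_{V_v}^\star$ have the following properties.
\begin{enumerate}
\item[(i)] $\Delta_v(\gamma)\le2$ for every $v$.
\item[(ii)] If a randomized algorithm uses at most $N$ queries of any order, and its output $q\in\mathcal G_d$ on $V_v$ has $\E[\Delta_v(q)]\le1/20$ for every $v$, then
\begin{equation}\label{eq:main}
N\ \ge\ \frac{\kappa}{3600(\log\kappa)^{3/2}}\exp\left[-\frac{9(\log\kappa)^{3/2}}{\sqrt d}\right]\ \ge\ \kappa\exp\left[-4\sqrt{\log\kappa}\right].
\end{equation}
\end{enumerate}
\end{theorem}

The choice $d=\lceil(240\log\kappa)^2\rceil$ gives \cite[Theorem~3.1]{PJC} in full, with $\varepsilon_0=1/20$, $C_0=2$, $C=4$, and $\kappa_0=10^6$.

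We define the potentials, bound the chance that a query sees $v$, and state the gap inequality. Averaging that inequality then finishes the proof. The two lemmas are proved in Appendix~\ref{app:proofs}.

\paragraph{Construction of the potentials.}
Define $R>0$ by
\[
300R^3e^{R^2/2}=\kappa .
\]
Since $\kappa\ge10^6$, we have $3\le R\le\sqrt{2\log\kappa}$. Take a smooth probability density supported in $[0,1/R]$ and bounded by $2R$, and integrate it twice from $-\infty$. The result is a smooth \emph{ramp} $\phi$ with
\begin{equation}\label{eq:ramp}
(t-1/R)_+\le\phi(t)\le t_+,\qquad 0\le\phi'\le1,\qquad 0\le\phi''\le2R .
\end{equation}
The one-dimensional penalty $\psi$ and its sensitivity $b$ to rescaling are given by
\[
K:=\frac1{\E[\phi(|G|-R)]},\qquad \psi(t):=K\phi(|t|-R),\qquad b:=\E[G\psi'(G)].
\]
Thus $\psi$ is smooth, even, and convex, with $\psi(0)=0$ and $\E[\psi(G)]=1$. Define the wall $W$ and the excess $u_v$ over it by
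\[
W(x):=\phi(\|x\|-\sqrt d-2R),\qquad u_v(x):=|v^\top x|-R-W(x).
\]
The reference potential and the hard potentials are
\begin{equation}\label{eq:V}
V_0(x):=\frac12\|x\|^2+KW(x),\qquad V_v(x):=V_0(x)+K\phi(u_v(x)).
\end{equation}
If $\phi(t)$ were exactly $t_+$, then $V_v(x)-\frac12\|x\|^2$ would be
$K\max\{0,\ \|x\|-\sqrt d-2R,\ |v^\top x|-R\}$.

\begin{lemma}\label{lem:basic}
We have
\[
K\le25R^2e^{R^2/2},\qquad 0\le b\le20R^2,\qquad K\,\E[W(\xi)]\le\frac1{100},
\]
and $V_v\in\mathcal V_d(\kappa)$ for every $v\in\mathbb S^{d-1}$.
\end{lemma}

\paragraph{Information in a single query.}
Set $\theta:=R/(\sqrt d+3R)<1$. By \eqref{eq:ramp}, every $x$ satisfies $\|x\|<\sqrt d+3R+W(x)$, and hence $\theta\|x\|<R+W(x)$. Since $u_v$ is continuous,
\begin{equation}\label{eq:cone}
|v^\top x|\le\theta\|x\|\quad\Longrightarrow\quad u_v(x)<0\quad\Longrightarrow\quad V_v=V_0\ \text{ near }x .
\end{equation}
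Draw $v$ uniformly from the sign vectors $\{\pm d^{-1/2}\}^d\subset\mathbb S^{d-1}$. For every $\lambda\in\mathbb R$,
\[
\E_v\bigl[e^{\lambda v^\top x}\bigr]=\prod_{i=1}^d\cosh(\lambda x_i/\sqrt d)\le e^{\lambda^2\|x\|^2/(2d)} .
\]
Markov's inequality now gives Hoeffding's bound: for every fixed $x$,
\begin{equation}\label{eq:p}
\mathbb P_v\bigl(|v^\top x|>\theta\|x\|\bigr)\le2e^{-d\theta^2/2}\le p:=2\exp\left[-\frac{R^2}2+\frac{3R^3}{\sqrt d}\right].
\end{equation}
The second inequality uses $d\theta^2=R^2(1+3R/\sqrt d)^{-2}\ge R^2(1-6R/\sqrt d)$.

\paragraph{The gap of an arbitrary Gaussian.}
Up to a constant and the small contribution of the wall, the objective is $\KL(q\,\|\,\gamma)+\E_q[\psi(v^\top X)]$, which equals $1$ at $\gamma$. Halving the standard deviation along $v$ brings it below $5/6$. For a general Gaussian, we bound the divergence by \eqref{eq:kl} and the penalty by its tangent at $\gamma$. This gives the key inequality.

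\begin{lemma}\label{lem:gap}
For every $v\in\mathbb S^{d-1}$ we have $\Delta_v(\gamma)\le2$. Moreover, every $q=\mathcal N(m,S^2)\in\mathcal G_d$ satisfies
\[
\Delta_v(q)\ \ge\ \frac16+\frac12\|D\|_F^2-b\|Dv\|,\qquad D:=S-I_d .
\]
\end{lemma}

\paragraph{Completion of the proof.}
The lemmas give $V_v\in\mathcal V_d(\kappa)$ and part (i). For part (ii), suppose that $Np\le1/2$. Fix the algorithm's random seed and run it on $V_0$. Stop the run with output $\gamma$ if it fails to return a Gaussian within $N$ queries. The queries $x_1,\dots,x_n$, where $n\le N$, and the output $q^0=\mathcal N(m,(I_d+D)^2)$ do not depend on $v$.

Let $A$ be the event that $|v^\top x_j|\le\theta\|x_j\|$ for all $j\le n$. By \eqref{eq:p} and a union bound, $\mathbb P_v(A)\ge1/2$. On $A$, induction with \eqref{eq:cone} shows that the run on $V_v$ makes the same queries and receives the same answers. Its output $q$ is therefore $q^0$.

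Since $\E_v[vv^\top]=I_d/d$, Cauchy--Schwarz gives $\E_v\|Dv\|\le\|D\|_F/\sqrt d$. Gaps are nonnegative, so Lemma~\ref{lem:gap} yields
\begin{equation}\label{eq:average}
\E_v[\Delta_v(q)]\ \ge\ \E_v[\mathbf 1_A\,\Delta_v(q^0)]
\ \ge\ \frac1{12}+\frac14\|D\|_F^2-\frac{b}{\sqrt d}\|D\|_F
\ \ge\ \frac1{12}-\frac{b^2}{d}.
\end{equation}
Now $b\le20R^2\le40\log\kappa\le\sqrt d/6$, so the right side is at least $1/18$. After averaging over the seed, some $v$ has expected gap at least $1/18>1/20$, contrary to the hypothesis. Hence
\[
N>\frac1{2p}=\frac{\kappa}{1200R^3}\exp\left[-\frac{3R^3}{\sqrt d}\right].
\]
Put $L:=\log\kappa>13$. The first inequality in \eqref{eq:main} follows from $R^3\le3L^{3/2}$. The second follows by adding $\log3600\le2.3\sqrt L$, $\frac32\log L\le1.2\sqrt L$, and $9L^{3/2}/\sqrt d\le0.1\sqrt L$. This proves Theorem~\ref{thm:main}.\qed

\begin{remark}
Inequality \eqref{eq:average} explains the choice of dimension. Shrinking every direction by $\delta$ costs at least $d\delta^2/2$ in divergence and lowers the mean of $\psi$ by at most $b\delta$. The net gain is at most $b^2/(2d)$, and $b=O(\log\kappa)$.
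\end{remark}

\section{Conclusion}

The lower bound of Park, Jang, and Chen follows from an explicit potential, two Chernoff bounds, and a tangent line. The proof loses a factor $\exp[O(\sqrt{\log\kappa})]$ relative to $\kappa$ in their dimension, and a factor $O((\log\kappa)^{3/2})$ in dimension of order $(\log\kappa)^3$. We do not know whether $\Omega(\kappa)$ queries are necessary in polylogarithmic dimension.

\section*{Disclosure of AI assistance}

This note was produced by an AI system. Its proofs have not been refereed or formally verified.

\appendix

\section{Proofs for Section~\ref{sec:lb}}\label{app:proofs}

We begin with the estimates on the construction.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
\emph{The constants $K$ and $b$.} Use the lower bound on $\phi$ in \eqref{eq:ramp}, and keep only the range $R+1/R\le|G|\le R+2/R$. This gives
\[
\frac1K\ \ge\ 2g(R+2/R)\int_0^{1/R}s\,ds\ =\ \frac{e^{-R^2/2}}{\sqrt{2\pi}\,e^{2+2/R^2}R^2}\ \ge\ \frac{e^{-R^2/2}}{25R^2},
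\]
because $R\ge3$. Since $0\le t\psi'(t)\le K|t|\mathbf 1_{\{|t|\ge R\}}$,
\[
0\le b\le2K\int_R^\infty t\,g(t)\,dt=2Kg(R)\le\frac{50R^2}{\sqrt{2\pi}}\le20R^2 .
\]

\emph{The wall.} For $t>0$, let $c:=1+t/\sqrt d$ and $\lambda:=(1-c^{-2})/2$. Then $\E[e^{\lambda\|\xi\|^2}]=(1-2\lambda)^{-d/2}=c^d$. By Markov's inequality and \eqref{eq:h},
\[
\mathbb P(\|\xi\|\ge\sqrt d+t)\le c^de^{-\lambda c^2d}=e^{-d\,h(c)}\le e^{-t^2/2}.
\]
As $W(x)\le(\|x\|-\sqrt d-2R)_+$ and $R\ge3$,
\[
K\,\E[W(\xi)]\le K\int_{2R}^\infty e^{-t^2/2}\,dt\le Ke^{-2R^2}\le25R^2e^{-3R^2/2}\le\frac1{100}.
\]

\emph{Smoothness and curvature.} The function $W$ vanishes on the unit ball, and $\phi(u_v)$ vanishes on the slab $|v^\top x|\le R$. The singularities of $\|x\|$ and $|v^\top x|$ therefore have no effect, and $V_v$ is smooth.

Outside the unit ball, $\nabla^2W$ has radial eigenvalue $\phi''$ and tangential eigenvalues $\phi'/\|x\|$, with both derivatives taken at $\|x\|-\sqrt d-2R$. Hence $0\preceq\nabla^2W\preceq2RI_d$ everywhere. Also $\|\nabla W\|\le1$. Where $v^\top x\ne0$, it follows that $\|\nabla u_v\|\le2$ and $\nabla^2u_v=-\nabla^2W$, so
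\[
\nabla^2V_v=I_d+K\bigl(1-\phi'(u_v)\bigr)\nabla^2W+K\phi''(u_v)\,\nabla u_v\nabla u_v^\top .
\]
By \eqref{eq:ramp}, the last two terms are positive semidefinite, with operator norms at most $2RK$ and $8RK$. Finally, $1+10RK\le1+250R^3e^{R^2/2}\le\kappa$. Thus $I_d\preceq\nabla^2V_v\preceq\kappa I_d$ off a hyperplane, and everywhere by continuity.
\end{proof}

It remains to prove the gap inequality.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $P_v:=KW+K\phi(u_v)$ and
\[
J_v(q):=\KL(q\,\|\,\gamma)+\E_q[P_v(X)]=F_{V_v}(q)+\frac d2\log(2\pi),
\]
so that $\Delta_v=J_v-\inf_{\mathcal G_d}J_v$. Since $0\le\phi'\le1$ and $W\ge0$, we have $\phi(u_v)\le\phi(u_v+W)\le\phi(u_v)+W$. The middle term equals $\psi(v^\top x)/K$. Therefore
\begin{equation}\label{eq:sandwich}
\psi(v^\top x)\le P_v(x)\le\psi(v^\top x)+KW(x).
\end{equation}
In particular, $J_v\ge0$, and $J_v(\gamma)\le1.01$ by Lemma~\ref{lem:basic}. This proves $\Delta_v(\gamma)\le2$.

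\emph{Upper bound on the optimum.} Let $Y:=(I_d-\frac12vv^\top)\xi$. By \eqref{eq:kl}, its law has divergence $h(1/2)=\log2-3/8<0.32$ from $\gamma$. Convexity and $\psi(0)=0$ give $\psi(v^\top Y)=\psi(\frac12v^\top\xi)\le\frac12\psi(v^\top\xi)$. Also $W(Y)\le W(\xi)$, because $\|Y\|\le\|\xi\|$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:opt}
\inf_{\mathcal G_d}J_v\le0.32+0.5+0.01<\frac56 .
\end{equation}

\emph{Lower bound at $q$.} Under $q$, the variable $v^\top X$ has the law of $\mu+\sigma G$, where $\mu:=v^\top m$ and $\sigma:=\|Sv\|\ge1-\|Dv\|$. The convex function $\psi$ lies above its tangent at $G$:
\[
\psi(\mu+\sigma G)\ge\psi(G)+\psi'(G)\bigl(\mu+(\sigma-1)G\bigr).
\]
Take expectations. Since $\psi'$ is odd and $b\ge0$,
\[
\E_q[\psi(v^\top X)]\ge1+b(\sigma-1)\ge1-b\|Dv\| .
\]
With \eqref{eq:kl} and \eqref{eq:sandwich}, this gives $J_v(q)\ge1+\frac12\|D\|_F^2-b\|Dv\|$. Subtracting \eqref{eq:opt} completes the proof.
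\end{proof}

\end{document}
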